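# Sharp Complexity of a Hybrid Conjugate Gradient Method with Backtracking on Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The worst-case iteration count of the hybrid Liu–Storey conjugate descent method *MLSCD* is determined on quadratic functions, for the backtracking line search with which it was proposed. The Hessian has condition number at most $\kappa$ and is scaled so that its eigenvalues are at least 2. The backtracking factor is $\beta\in[3/4,1)$. For a fixed Armijo constant and a fixed relative accuracy, the count is $\Theta(\sqrt\kappa+\kappa\sqrt{1-\beta})$. Hence the order $\sqrt\kappa$ of linear conjugate gradients is attained exactly when $1-\beta=O(1/\kappa)$, even if every step is almost twice the exact one. The upper bound extends to convex functions with a nearly constant Hessian. For a small Armijo constant and $1-\beta=\kappa^{-1/2}$, the underlying unhybridized method, *MLSCD* and the hybrid *MMDL* need $\Theta(\kappa^{1/2})$, $\Theta(\kappa^{3/4})$ and $\Omega(\kappa)$ iterations, respectively. Finally, the modified Dai–Yuan method can fail to converge with strong Wolfe steps on a quadratic in two variables.

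**Keywords** Conjugate gradient methods · Backtracking line search · Worst-case complexity · Hybrid methods · Unconstrained optimization

**Mathematics Subject Classification** 90C30 · 90C60 · 65K05

## 1 Introduction

We study the speed of hybrid conjugate gradient (*CG*) methods. Such methods truncate a parameter that performs well in practice by a parameter with a good convergence theory [1–4]. Stanimirović, Ivanov, Djordjević and Brajević [5] proposed two hybrids, *MLSCD* and *MMDL*, and ran them with plain backtracking. Their convergence theorems have the same conclusion for both methods, but their experiments separate the two sharply. On the perturbed quadratic test function, the reported totals are 6776 iterations for *MLSCD* and 259,193 for *MMDL*.

Classical *CG* theory does not apply to these runs. The bound of order $\sqrt\kappa$ on quadratics rests on exact steps, whereas the search in [5] returns between about 1.6 and 2 times the exact step whenever it backtracks on a quadratic. This raises two questions. Can a *CG* method with backtracking have a better order than steepest descent? Does the hybridization affect the order?

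We answer both questions on suitably scaled quadratics. The main result, Theorem 3.1, is that at fixed accuracy the worst-case count for *MLSCD* has the order

$$\sqrt\kappa+\kappa\sqrt{1-\beta},$$

where $\beta\in[3/4,1)$ is the backtracking factor. The number $1-\beta$ measures how much the relative error of the step can vary between iterations. The error itself may stay close to 100%. The lower bound comes from explicit quadratics on which the truncation erases the search direction after every $\Theta((1-\beta)^{-1/2})$ steps.

Section 2 recalls the methods and earlier work, and proves estimates common to several methods. Section 3 contains the two bounds for *MLSCD*. In Sect. 4 we show that removing the truncation replaces $\sqrt{1-\beta}$ by $1-\beta$ in the upper bound at fixed accuracy. In Sect. 5 we show that, for a small Armijo constant, *MMDL* needs order $\kappa$ iterations however close $\beta$ is to one. That section also settles, for Wolfe steps, the convergence question for the modified Dai–Yuan method recorded as open in [4,5]. Section 6 summarizes the results and their limits.

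## 2 Preliminaries

Consider the problem of minimizing $f:\mathbb R^n\to\mathbb R$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. All methods in this paper have the form

$$x_{k+1}=x_k+t_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-\Big(1+\beta_{k+1}\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2}\Big)g_{k+1}+\beta_{k+1}d_k. \tag{1}$$

This direction, introduced in [6,7], satisfies $g_k^Td_k=-\|g_k\|^2$. Consequently, the conjugate descent and Fletcher–Reeves parameters coincide, as do the Liu–Storey and Polak–Ribière–Polyak parameters. We use

$$\beta^{CD}_{k+1}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \beta^{LS}_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\quad \beta^{DY}_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\quad \beta^{HS}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},$$

$$\beta^{DHSDL}_{k+1}=\frac{\|g_{k+1}\|^2-\frac{\|g_{k+1}\|}{\|g_k\|}|g_{k+1}^Tg_k|}{\zeta|g_{k+1}^Td_k|+d_k^Ty_k}-t_k\frac{g_{k+1}^Ts_k}{d_k^Ty_k},\qquad \zeta>1.$$

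The parameter $\beta^{DLSDL}_{k+1}$ has $\|g_k\|^2$ in place of $d_k^Ty_k$ in the first denominator. The methods are the following.

| Method | Parameter in (1) |
|---|---|
| *MFR* [6] | $\beta^{CD}$ |
| *MDY* [7] | $\beta^{DY}$ |
| *MLSCD* [5], which has the direction of *NH*1 [4] | $\max\{0,\min\{\beta^{LS},\beta^{CD}\}\}$ |
| *NH*2 [4] | $\max\{0,\min\{\beta^{HS},\beta^{DY}\}\}$ |
| *MMDL* [5] | $\max\{0,\min\{\beta^{DHSDL},\beta^{DLSDL}\}\}$ |

Except in Sect. 5.2, the step is computed as follows.

**Algorithm 1** (Backtracking) Given $0<\sigma<1/2$ and $0<\beta<1$, return the first $t_k\in\{1,\beta,\beta^2,\dots\}$ for which $f(x_k+t_kd_k)\le f(x_k)+\sigma t_kg_k^Td_k$.

Earlier rate results concern other settings. Lenard [8] treats restarted *CG* methods with controlled line search errors. Nazareth [9] changes the recurrence so that conjugacy does not depend on the steps. Chan-Renous-Legoubin and Royer [10] obtain nonconvex complexity bounds with Armijo steps by adding a restart test. Karimi and Vavasis [11] reach accelerated rates by using a step that is exact on quadratics and falling back on Nesterov's method.

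The closest worst-case analysis is that of Das Gupta, Freund, Sun and Taylor [12]. They consider exact searches on smooth strongly convex functions and leave inexact searches for future work. Kuruzov, Dorofeev and Gasnikov [13] prove a lower bound of order $\kappa$ for exact plane searches on nonquadratic functions. We know of no published matching bounds for a hybrid *CG* method in terms of both the condition number and the backtracking factor.

### 2.1 A Normalized Form of the Iteration

Throughout, we consider only indices before a zero gradient occurs. Put

$$p_k=\frac{d_k}{\|g_k\|^2},\quad \tau_k=t_k\|g_k\|^2,\quad \alpha_k=\frac1{\|g_{k+1}\|^2},\quad \omega_k=p_k^Ty_k,\quad \theta_k=\frac{\beta_{k+1}}{\beta^{CD}_{k+1}},$$

and $\nu_k=1+\theta_k(\omega_k-1)$. Then $g_k^Tp_k=-1$ and $g_{k+1}^Tp_k=\omega_k-1$, and (1) becomes

$$x_{k+1}=x_k+\tau_kp_k,\qquad p_{k+1}=\theta_kp_k-\nu_k\alpha_kg_{k+1}. \tag{2}$$

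For $u_k=\|p_k\|^2$ this gives

$$u_{k+1}=\theta_k^2u_k+\nu_k(2-\nu_k)\alpha_k. \tag{3}$$

On a quadratic, $\omega_k$ is the ratio of $t_k$ to the exact step, known as the relaxation factor [14]. For $\theta_k=1$ and $\omega_k=2$, the iteration (2) is the billiard in a level ellipsoid, a classical integrable system [15]. This observation suggested the nearly conserved quantities $K_k$ and $I_k$ used below.

**Assumption 2.1** The function $f$ is convex and twice continuously differentiable, and $3/4\le\beta<1$. There are constants $2\le\mu\le L$ and $0\le\eta\le\sigma/2$ such that

$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \nabla^2f(x)\preceq(1+\eta)\nabla^2f(z)$$

for all $x,z$ in the level set $\mathcal S=\{x: f(x)\le f(x_0)\}$.

For a quadratic, $\eta=0$. For a convex $C^2$ function with a positive definite Hessian at its minimizer $x^*$, one may take $\eta\to0$ as $x_0\to x^*$.

The condition $\mu\ge2$ is met by multiplying $f$ by a large constant, and it ensures that the first trial step is long enough. Some such condition is necessary: on $f(x)=\mu x^2/2$ with small $\mu$, unit steps need order $1/\mu$ iterations, although the condition number is one.

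We write

$$\kappa=L/\mu,\qquad \delta=1-\beta+\eta\le\tfrac12,\qquad \omega=2(1-\sigma)\in(1,2),\qquad E_k=2\big(f(x_k)-f(x^*)\big).$$

For $0<\varepsilon\le1/e$, let $\Lambda=\ln(1/\varepsilon)$, and let $N(\varepsilon)$ be the first $k$ with $E_k\le\varepsilon E_0$. The letters $c,C$ denote positive constants that depend only on $\sigma$.

Let $H_k$ be the mean of the Hessian on $[x_k,x_{k+1}]$. Then $y_k=\tau_kH_kp_k$ and $\omega_k=\tau_kp_k^TH_kp_k$. Any two weighted means $H,H'$ of Hessians on $\mathcal S$ satisfy $H\preceq(1+\eta)H'$. Strong convexity, Taylor's formula and the Armijo test give

$$\mu\|x_k-x^*\|^2\le E_k\le\frac{\|g_k\|^2}{\mu},\qquad g_k^T(x_k-x^*)\ge\frac{E_k}{1+\eta},\qquad E_k-E_{k+1}\ge2\sigma\tau_k. \tag{4}$$

**Lemma 2.1** *Under Assumption 2.1,*

$$3/5\le\omega_k\le2-\sigma,\qquad |\omega_k-\omega|\le2\delta. \tag{5}$$

*If $f$ is quadratic, then $t_k$ is the unique power of $\beta$ whose relaxation factor lies in $(\beta\omega,\omega]$.*

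*Proof* By convexity, the steps passing the Armijo test form an interval $[0,\bar t\,]$, and the corresponding segment lies in $\mathcal S$. Equality holds in the test at $\bar t$. Taylor's formula therefore gives $\bar t\,d_k^T\bar Hd_k=\omega\|g_k\|^2$, where $\bar H$ is a weighted mean of Hessians on that segment.

Since $\|d_k\|\ge\|g_k\|$, we have $\bar t\le\omega/\mu<1$. Thus $t_k$ is the unique power of $\beta$ in $(\beta\bar t,\bar t\,]$, and

$$\frac{\beta\omega}{1+\eta}<\omega_k\le(1+\eta)\omega .$$

All assertions follow. □

### 2.2 A Counting Argument

The next two lemmas hold for every parameter between $0$ and $\beta^{CD}$.

**Lemma 2.2** *Let Assumption 2.1 hold and let $0\le\theta_k\le1$ for all $k$. Then*

$$u_kE_k\le\frac{13}{\mu}\Big(\frac{E_0}{E_k}\Big)^{4\delta/\sigma}.$$

*Proof* Put $\chi=2\sigma+4\delta\le3$ and

$$K_k=u_kE_k+\chi\,p_k^T(x_k-x^*),\qquad K_k'=u_kE_{k+1}+\chi\,p_k^T(x_{k+1}-x^*).$$

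The last inequality in (4) yields

$$K_k'=K_k-u_k(E_k-E_{k+1})+\chi\tau_ku_k\le K_k+\frac{2\delta}{\sigma}u_k(E_k-E_{k+1}). \tag{6}$$

By (5), we have $0<\nu_k<2$ and $(2-\omega_k)(1+\eta)\le\chi$. Also $2-\nu_k=2-\omega_k+(1-\theta_k)(\omega_k-1)$. Hence (2)–(4) imply

$$K_{k+1}\le\theta_kK_k'+\nu_k\alpha_kE_{k+1}\Big(2-\nu_k-\frac{\chi}{1+\eta}\Big)\le\theta_kK_k'+(1-\theta_k)\frac2\mu. \tag{7}$$

Define $\hat K_k=\max\{K_k,2/\mu\}+9/(2\mu)$. From

$$K_k\ge u_kE_k-3\sqrt{u_kE_k/\mu}\ge\frac{u_kE_k}2-\frac9{2\mu}$$

we get $u_kE_k\le2\hat K_k$. Now (6) and (7) give

$$\hat K_{k+1}\le\hat K_k\Big(1+\frac{4\delta}{\sigma}\Big(1-\frac{E_{k+1}}{E_k}\Big)\Big)\le\hat K_k\Big(\frac{E_k}{E_{k+1}}\Big)^{4\delta/\sigma}.$$

Finally, $K_0\le E_0/\|g_0\|^2\le1/\mu$, so that $2\hat K_0=13/\mu$. □

**Lemma 2.3** *In addition to the hypotheses of Lemma 2.2, suppose that $E_N>\varepsilon E_0$ and that*

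$$\|g_{k+1}\|^2\le M_1\tau_k,\qquad (1-\theta_k)\|g_{k+1}\|^2\le M_2\tau_k \tag{8}$$

*for $k<N$. Then*

$$N\le2\Lambda+\frac{\Lambda}{\sigma}\,\varepsilon^{-2\delta/\sigma}\sqrt{\frac{13M_1}{\mu}\Big(2+\frac{M_2}{\sigma\mu}\Big)}.$$

*Proof* Let $U=13\varepsilon^{-4\delta/\sigma}/\mu$, which bounds $u_kE_k$ for $k\le N$. Since $\sum_{k<N}(1-E_{k+1}/E_k)\le\Lambda$,

$$\sum_{k<N}u_k(E_k-E_{k+1})\le U\Lambda,\qquad \sum_{k<N}\frac{\tau_k}{E_k}\le\frac{\Lambda}{2\sigma}. \tag{9}$$

By (5), $\nu_k(2-\nu_k)\ge\sigma$. By (4) and (8),

$$(1-\theta_k^2)E_{k+1}\le\frac{2M_2\tau_k}{\mu}\le\frac{M_2}{\sigma\mu}(E_k-E_{k+1}).$$

Multiplying (3) by $E_{k+1}$, we obtain

$$\sigma\alpha_kE_{k+1}\le u_{k+1}E_{k+1}-u_kE_k+\Big(1+\frac{M_2}{\sigma\mu}\Big)u_k(E_k-E_{k+1}).$$

Since $\Lambda\ge1$, summation gives

$$\sum_{k<N}\alpha_kE_{k+1}\le\frac{U\Lambda}{\sigma}\Big(2+\frac{M_2}{\sigma\mu}\Big). \tag{10}$$

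At most $2\Lambda$ indices $k<N$ satisfy $E_{k+1}<E_k/2$. For each of the others,

$$1\le M_1\tau_k\alpha_k\le2M_1\cdot\frac{\tau_k}{E_k}\cdot\alpha_kE_{k+1}.$$

Take square roots, sum, and apply the Cauchy–Schwarz inequality with (9) and (10). □

## 3 Complexity of the Mixed LS-CD Method

In normalized form, the method of [5] reads as follows.

**Algorithm 2** (*MLSCD*) Choose $x_0$ and set $p_0=-g_0/\|g_0\|^2$. For $k=0,1,\dots$:

1. Apply Algorithm 1 to $d_k=\|g_k\|^2p_k$ and set $x_{k+1}=x_k+t_kd_k$.
2. Stop if $g_{k+1}=0$.
3. Set $\theta_k=\max\{0,\min\{1,\,g_{k+1}^Ty_k/\|g_{k+1}\|^2\}\}$.
4. Compute $p_{k+1}$ from (2).

For a given method, let $\mathcal N(\kappa,\varepsilon)$ be the supremum of $N(\varepsilon)$ over all dimensions, all starting points, and all quadratics whose Hessian has eigenvalues at least 2 and condition number at most $\kappa$.

**Theorem 3.1** *Let $0<\sigma<1/2$, $3/4\le\beta<1$, $\kappa\ge2$ and $0<\varepsilon\le1/e$. Put $\Psi=\sqrt\kappa+\kappa\sqrt{1-\beta}$. Then the MLSCD method satisfies*

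$$c\,\Psi\Lambda\ \le\ \mathcal N(\kappa,\varepsilon)\ \le\ C\,\Psi\Lambda\,\min\big\{\varepsilon^{-2(1-\beta)/\sigma},\ \sqrt\Lambda\,\big\}.$$

*In particular, for fixed $\sigma$ and $\varepsilon$, we have $\mathcal N=\Theta(\Psi)$ uniformly in $\kappa$ and $\beta$.*

The proof is completed at the end of this section.

### 3.1 The Upper Bound

Write $\|v\|_k^2=v^TH_kv$, and define

$$J_k=\|g_k\|^2\|p_k\|_k^2,\quad J_k'=\|g_{k+1}\|^2\|p_k\|_k^2,\quad h_k=g_k^TH_kp_k,\quad h_k'=g_{k+1}^TH_kp_k,$$

and $b_k=\alpha_k\|g_{k+1}\|_k^2\le L$. The relations $y_k=\tau_kH_kp_k$ and $\omega_k=\tau_k\|p_k\|_k^2$ give

$$I_k:=g_{k+1}^Tg_k\,\|p_k\|_k^2=J_k+\omega_kh_k=J_k'-\omega_kh_k'. \tag{11}$$

They also give $\|y_k\|\,\|p_k\|_k\le\omega_k\sqrt L$. Together with the Cauchy–Schwarz inequality, this yields

$$|h_k'|\le\sqrt{b_kJ_k'},\qquad \sqrt{J_k'}\le\sqrt{J_k}+2\sqrt L,\qquad \|g_{k+1}\|^2=\tau_kJ_k'/\omega_k. \tag{12}$$

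By (11),

$$I_{k+1}=\|g_{k+1}\|^2\,(p_{k+1}+\omega_{k+1}\alpha_kg_{k+1})^TH_{k+1}\,p_{k+1}.$$

Let $\tilde I_{k+1}$ be the same expression with $\omega_k,H_k$ in place of $\omega_{k+1},H_{k+1}$. Substitute (2) and use $\omega_k-\nu_k=(1-\theta_k)(\omega_k-1)$. For any $\theta_k$, the result is

$$\tilde I_{k+1}=\theta_k(\theta_kJ_k'-\omega_kh_k')+(1-\theta_k)(\omega_k-1)(2\theta_kh_k'-\nu_kb_k). \tag{13}$$

**Lemma 3.1** *Under Assumption 2.1, the MLSCD method satisfies (8) for all $k$, with $M_1=70L$ and $M_2=140\,\delta L$.*

*Proof* Here $\theta_k$ is the projection of $\omega_kh_k'/J_k'=1-I_k/J_k'$ onto $[0,1]$. By (12), $\theta_k\sqrt{J_k'}\le2\sqrt L$. Then (2) gives

$$\|g_{k+1}\|\,\|p_{k+1}\|_k\le\theta_k\sqrt{J_k'}+\nu_k\sqrt{b_k}\le4\sqrt L. \tag{14}$$

Thus $J_{k+1}\le16(1+\eta)L\le20L$, while $J_0\le L$. By (12), $J_k'\le42L$ for all $k$. Since $\omega_k\ge3/5$, we may take $M_1=70L$.

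Next put $\ell_k=(1-\theta_k)J_k'$, so that $\ell_k\le\max\{I_k,0\}$. Assumption 2.1 implies $|v^T(H_{k+1}-H_k)w|\le\eta\|v\|_k\|w\|_k$, and (5) implies $|\omega_{k+1}-\omega_k|\le4\delta$. Using (14), we find

$$|I_{k+1}-\tilde I_{k+1}|\le24\eta L+16\delta L\le40\delta L.$$

The first term in (13) vanishes if $\theta_k<1$, and equals $I_k\le0$ if $\theta_k=1$. For the second term there are two cases.

- If $\omega_k\ge1$, then $2\theta_kh_k'-\nu_kb_k\le2\theta_k\sqrt{b_kJ_k'}-\nu_kb_k\le\theta_k^2J_k'/\nu_k$. Also $\theta_k(\omega_k-1)/\nu_k\le1/2$. The term is therefore at most $\ell_k/2$.
- If $\omega_k<1$, then $1-\omega_k\le2\delta$ and $\nu_k\le1$. Since $\theta_kh_k'\ge0$, the term is at most $2\delta L$.

Consequently,

$$\ell_{k+1}\le\tfrac12\ell_k+42\,\delta L.$$

Initially $I_0=(1-\omega_0)J_0\le2\delta L$. Hence $\ell_k\le84\,\delta L$ for all $k$, and (12) gives the value of $M_2$. □

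**Theorem 3.2** *Under Assumption 2.1, with $\delta=1-\beta+\eta$, the MLSCD method satisfies $N(\varepsilon)\le C\kappa\Lambda$ and*

$$N(\varepsilon)\le C\big(\sqrt\kappa+\kappa\sqrt\delta\big)\,\Lambda\,\min\big\{\varepsilon^{-2\delta/\sigma},\ \sqrt\Lambda\,\big\}.$$

*Proof* Lemma 3.1 and (4) give $E_k-E_{k+1}\ge\sigma E_{k+1}/(35\kappa)$, which proves the first bound. Lemmas 2.3 and 3.1 prove the second bound with the factor $\varepsilon^{-2\delta/\sigma}$.

It remains to obtain the factor $\sqrt\Lambda$. If $\delta\Lambda\le\sigma$, then $\varepsilon^{-2\delta/\sigma}\le e^2$. Otherwise $\kappa\le\kappa\sqrt{\delta\Lambda/\sigma}$, and the first bound applies. □

### 3.2 The Lower Bound

We construct a run that restarts every $m$ steps. At each restart, every component of the gradient has been multiplied by $\rho$ or $-\rho$. Cycles of this kind occur for restarted exact *CG* in the work of Forsythe [16], and the link between *CG* and continued fractions goes back to Hestenes and Stiefel [17]. Here the steps must also be the ones returned by Algorithm 1, and the hybrid formula itself must cause the restart. We first prescribe the coefficients of the run and then find a quadratic that produces them.

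Put $B=10^5$ and $m=\max\{5,\lceil(1-\beta)^{-1/2}\rceil\}$, so that $m\le3(1-\beta)^{-1/2}$. Let $\Gamma$ be the set of integer powers of $\beta$. Every interval $[v,4v/3]$ with $v>0$ meets $\Gamma$. We can therefore choose, in this order:

- $\tau_0\in[Bm^2,\frac43Bm^2]$ with $\omega\tau_0\in\Gamma$, and then $a_1=1/\tau_0$;
- $\tau_1$ with $a_1\tau_1\in[30,40]\cap\Gamma$;
- $a\in[\frac1{Bm},\frac4{3Bm}]$ with $a\tau_1\in\Gamma$;
- $\tau$ with $a\tau\in[\frac52,\frac{10}3]\cap\Gamma$.

Define the palindromic sequences

$$(a_0,\dots,a_m)=(1,a_1,a,\dots,a,a_1,1),\qquad (\tau_0,\dots,\tau_{m-1})=(\tau_0,\tau_1,\tau,\dots,\tau,\tau_1,\tau_0).$$

Then $a_k\tau_k\in\Gamma$ for $1\le k\le m-1$. Moreover, $a_1\le a$ and $\tau\le\tau_1$. Put $\bar\lambda=4/(a\tau)\in[6/5,8/5]$.

Consider the recurrence

$$R_{k+1}=R_k+\tau_k\lambda P_k,\qquad P_{k+1}=P_k-a_{k+1}R_{k+1}. \tag{15}$$

Let $(R_k,P_k)$ be its solution starting from $(1,-1)$, and $(S_k,Q_k)$ its solution starting from $(0,1)$. These are polynomials in $\lambda$ of degree $k$, with $R_k(0)=1$ and $S_k(0)=0$. Write

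$$R=R_m,\qquad Y=-S_m/R,\qquad Z=-P_m/R=1-P_{m-1}/R.$$

**Lemma 3.2** *Let $0.9\le\rho^2<1$ with $\rho>0$. Then $R$ has $m$ positive zeros, $Y(\infty)=1$, and $R^2-\rho^2$ has $2m$ simple zeros, all in $(0,\bar\lambda)$. At each zero of $R^2-\rho^2$, one of the following holds:*

*(i) $RR'>0$ and $Y>1.9$;*

*(ii) $RR'<0$ and $1-\rho^{-2}<Y<0$.*

*Proof* **Two identities.** Let $T$ be the transfer matrix of (15) from $(R_0,P_0)$ to $(R_m,P_{m-1})$. It is a palindromic product of triangular matrices with unit diagonal. Exchanging the diagonal entries of $2\times2$ matrices reverses the order of products and fixes each of these factors. Hence $T_{11}=T_{22}$, and clearly $\det T=1$. We have

$$R=T_{11}-T_{12},\qquad S_m=T_{12},\qquad P_m=T_{21}-2T_{11}+T_{12}.$$

It follows that $R^2-1=S_mP_m$, and

$$YZ=1-R^{-2},\qquad Y+Z=2-T_{21}/R. \tag{16}$$

**Partial fractions.** Let $\operatorname{Im}\lambda>0$. The relations $R_{k+1}/P_k=R_k/P_k+\tau_k\lambda$ and $P_{k+1}/R_{k+1}=P_k/R_{k+1}-a_{k+1}$ show inductively that $\operatorname{Im}(P_k/R_{k+1})<0$. Thus the real rational function $Z$ maps the upper half-plane into itself. Its poles are therefore real and simple, with negative residues.

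Since $R$ and $P_m$ are coprime, these poles are the $m$ zeros $r_1<\dots<r_m$ of $R$. They are positive, because (15) gives $R\ge1$ for $\lambda\le0$. Comparing double poles and values at infinity in the first identity of (16), we get

$$Z=1-\sum_i\frac{z_i}{\lambda-r_i},\qquad Y=1+\sum_i\frac{1}{z_iR'(r_i)^2(\lambda-r_i)},\qquad z_i>0.$$

In particular, $Y'<0<Z'$ on the real line away from the poles.

**Location of the zeros.** The function $Y$ vanishes at $0$ and between any two consecutive poles. The function $Z$ vanishes at some $\lambda_*>r_m$. At all these points $|R|=1$. Hence $R^2-\rho^2$ has $2m$ distinct zeros in $(0,\lambda_*)$.

At $\lambda_*$ we have $P_m=0$, and summation by parts in (15) gives

$$\lambda_*\sum_{k=0}^ma_kR_k^2=\sum_{k=0}^{m-1}\frac{(R_{k+1}-R_k)^2}{\tau_k}.$$

Use $(R_1-R_0)^2\le11R_0^2+1.1R_1^2$ in the first term and the mirror inequality in the last term. Use $(v-w)^2\le2v^2+2w^2$ in the others. The coefficient of $R_k^2$ on the right is then at most

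- $11/\tau_0$ for $k=0,m$;
- $(1.1+1/15)a_1$ for $k=1,m-1$;
- $4/\tau$ for the remaining $k$.

Each bound is at most $\bar\lambda a_k$. Thus $\lambda_*\le\bar\lambda$.

**A bound for $T_{21}$.** Let $0\le\lambda\le\bar\lambda$, so that $|1-a_1\tau_1\lambda|\le63$. Let $\pi_k=P_k+Q_k$ be the second component of the solution starting from $(1,0)$. Then $T_{21}=\pi_{m-1}$, and

$$\pi_1=-a_1,\qquad \pi_2=-a_1-a(1-a_1\tau_1\lambda),$$

$$\pi_{k+1}=(2-a\tau\lambda)\pi_k-\pi_{k-1}\qquad(2\le k\le m-3).$$

Since $|2-a\tau\lambda|\le2$, the bound $|\sin j\phi|\le j|\sin\phi|$ gives $|\pi_k|\le m(|\pi_1|+|\pi_2|)\le65ma$ for $k\le m-2$. The last step is

$$\pi_{m-1}=(1-a_1\tau_1\lambda)\pi_{m-2}-\frac{a_1}{a}(\pi_{m-3}-\pi_{m-2}).$$

Therefore $|T_{21}|\le65^2ma<0.06$.

**The two cases.** At a zero of $R^2-\rho^2$, (16) now gives $YZ=1-\rho^{-2}<0$ and $Y+Z>1.9$. So one of $Y,Z$ is negative and the other exceeds $1.9$. The sign of $RR'$ is that of $(YZ)'=Y'Z+YZ'$, which is the sign of $Y$. This proves (i) or (ii). □

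From now on, assume $1-\sigma/10\le\rho<1$. Then $\rho^2\ge0.9$ and $\rho^{-2}-1\le2\sigma=2-\omega$. Let $\lambda_1<\dots<\lambda_{2m}$ be the zeros of $R^2-\rho^2$. Define

$$\varphi(Y)=(2-\omega)Y+(\omega-1)Y^2,\qquad G=R^2\varphi(Y)-\omega\lambda,\qquad w_i=\frac{G(\lambda_i)}{2\lambda_iR(\lambda_i)R'(\lambda_i)}.$$

For a polynomial $q$, write $\langle q\rangle=\sum_iw_iq(\lambda_i)$.

**Lemma 3.3** *All $w_i$ are positive and $\langle1\rangle=1$. For $0\le k\le m-2$,*

$$\langle R_{k+1}^2\rangle=\frac{\omega}{a_{k+1}},\qquad \langle R_{k+1}P_k\rangle=\omega-1,\qquad \langle R_{k+1}R_k\rangle=-(\omega-1)\frac{\tau_k}{\tau_0}. \tag{17}$$

*For the last step,*

$$\langle R_m^2\rangle=\rho^2,\qquad \langle R_mP_{m-1}\rangle=\omega-1-\frac{\omega}{\tau_0},\qquad \langle R_mR_{m-1}\rangle=1. \tag{18}$$

*Proof* In case (i) of Lemma 3.2, we have $\varphi(Y)>\varphi(1.9)=0.19+1.71\omega>1.8\omega$. Hence $G>1.62\omega-1.6\omega>0$. In case (ii), $|Y|<2-\omega$, so $\varphi(Y)<0$ and $G<0$. In both cases $w_i>0$.

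The function $G$ is a polynomial of degree $2m$ with $G(0)=0$. Therefore

$$\frac{G}{R^2-\rho^2}=\sum_i\frac{w_i\lambda}{\lambda-\lambda_i}.$$

Let $\operatorname{CT}$ denote the constant term of the Laurent expansion at infinity. Since $G/(R^2-\rho^2)=G/R^2+O(\lambda^{-2m})$, every $q$ of degree at most $2m-1$ satisfies

$$\langle q\rangle=(2-\omega)\operatorname{CT}[qY]+(\omega-1)\operatorname{CT}[qY^2]-\omega\operatorname{CT}[\lambda q/R^2]. \tag{19}$$

In particular $\langle1\rangle=1$, and so $\langle R_m^2\rangle=\rho^2$.

Consider the solution $(W_k,V_k)=Y(R_k,P_k)+(S_k,Q_k)$ of (15). It has $(W_0,V_0)=(Y,1-Y)$ and $W_m=0$. Both halves of (15) preserve determinants, so

$$R_{k+1}V_k-P_kW_{k+1}=1,\qquad W_kS_{k+1}-S_kW_{k+1}=\tau_k\lambda(W_kQ_k-S_kV_k)=\tau_k\lambda Y. \tag{20}$$

Thus $V_{m-1}=1/R$. Running (15) backwards gives $W_k=O(\lambda^{-k})$ and $V_k=O(\lambda^{-k-1})$ for $k\le m-1$. As $\lambda\to\infty$, (20) and the relation $V_{k-1}=V_k+a_kW_k$ yield

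$$R_{k+1}V_k\to1\quad(0\le k\le m-1),\qquad R_kW_k\to1/a_k\quad(1\le k\le m-1).$$

The first limit for $k=0$ gives $\operatorname{CT}[\lambda Y]=1/\tau_0$. We also have $S_k/R_k\to-1$ for $k\ge1$.

Now substitute $YR_k=W_k-S_k$ and $YP_k=V_k-Q_k$. Every polynomial with a factor $S_j$ has constant term zero. The remaining terms give the following values, where (20) is used for the last entry.

| $q$ | $\operatorname{CT}[qY]$ | $\operatorname{CT}[qY^2]$ |
|---|---|---|
| $R_k^2$, $1\le k<m$ | $\operatorname{CT}[R_kW_k]=1/a_k$ | $-2\operatorname{CT}[S_kW_k]=2/a_k$ |
| $R_{k+1}P_k$, $0\le k<m$ | $\operatorname{CT}[W_{k+1}P_k]=0$ | $-\operatorname{CT}[S_{k+1}V_k]=1$ |
| $R_{k+1}R_k$, $0\le k<m$ | $\operatorname{CT}[W_{k+1}R_k]=0$ | $-\operatorname{CT}[S_{k+1}W_k]=-\tau_k/\tau_0$ |

The last term of (19) vanishes unless $q$ has degree $2m-1$. This proves (17). For $q=R_mP_{m-1}$, that term equals $-\omega/\tau_{m-1}=-\omega/\tau_0$. For $q=R_mR_{m-1}$, it equals $\omega/(a_{m-1}\tau_{m-1})=\omega$. This proves (18). □

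**Theorem 3.3** *Let $0<\sigma<1/2$, $3/4\le\beta<1$ and $\kappa\ge4000Bm^2/\sigma$. There is a quadratic in $2m$ variables, with eigenvalues at least 2 and condition number at most $\kappa$, and a starting point from which the MLSCD method gives*

$$E_{jm}=\Big(1-\frac{400Bm^2}{\kappa}\Big)^{2j}E_0,\qquad j=0,1,2,\dots$$

*Proof* Take $\rho=1-400Bm^2/\kappa$, which is at least $1-\sigma/10$. Let $f(x)=\frac12x^TAx$ with $A=\operatorname{diag}(\lambda_i)$. Choose $x_0$ so that $g_0=(\sqrt{w_i})_i$; then $\|g_0\|=1$. For the moment, prescribe the steps

$$t_0=\tau_0,\qquad t_k=a_k\tau_k/\omega\quad(1\le k\le m-1).$$

We claim that $g_k=R_k(A)g_0$ and $p_k=P_k(A)g_0$ for $k\le m-1$. This holds for $k=0$. If it holds for $k$, then Lemma 3.3 gives $t_k\|g_k\|^2=\tau_k$, so $g_{k+1}=R_{k+1}(A)g_0$. For $k\le m-2$, (17) shows that $\omega_k=\omega$ and $g_{k+1}^Tg_k<0$. Hence $\theta_k=1$, and (2) gives

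$$p_{k+1}=p_k-\frac{\omega}{\|g_{k+1}\|^2}g_{k+1}=p_k-a_{k+1}g_{k+1}.$$

The claim follows.

At the last step, (18) gives

$$\omega_{m-1}=\omega(1-1/\tau_0)\in(\beta\omega,\omega),\qquad g_m^Ty_{m-1}=\rho^2-1<0.$$

Thus $\theta_{m-1}=0$ and $d_m=-g_m$. Moreover, $g_m=\rho Dg_0$, where $D$ is diagonal with entries $\pm1$. The matrix $D$ is orthogonal and commutes with $A$. With the same steps, the run therefore repeats up to the factor $\rho D$, and $E_{jm}=\rho^{2j}E_0$.

It remains to show that Algorithm 1 returns these steps after scaling. Multiply $A$ by $\beta^{-l}/\omega$ and keep $g_0$, where the integer $l$ is so large that all eigenvalues are at least 2. The same gradients and relaxation factors are produced by the steps $\omega t_k\beta^l$. These steps belong to $\Gamma$, and their relaxation factors lie in $(\beta\omega,\omega]$. By Lemma 2.1, they are the steps of Algorithm 1.

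Finally, we bound the condition number. Since $R=\prod_i(1-\lambda/r_i)$ and $\lambda_1<r_1$, we have $1-\rho\le\lambda_1|R'(0)|$. By (15),

$$|R'(0)|=\sum_{k<m}\tau_k\sum_{j\le k}a_j\le2(82\tau_0+m\tau)\le230Bm^2.$$

As $\lambda_{2m}<8/5$, this gives $\lambda_{2m}/\lambda_1\le400Bm^2/(1-\rho)=\kappa$. □

*Proof of Theorem 3.1* The upper bound is Theorem 3.2 with $\eta=0$.

For the lower bound, we use the sharpness of the Chebyshev bound [18]. For every $k\ge1$ and $\kappa>1$, there are a quadratic with condition number $\kappa$ and a starting point such that, on $x_0+\operatorname{span}\{g_0,\dots,A^{k-1}g_0\}$, the relative error in $f$ is at least

$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}.$$

This statement is invariant under scaling, and $x_k$ lies in that affine space. Hence every method (1) satisfies

$$\mathcal N(\kappa,\varepsilon)\ge c\sqrt\kappa\,\Lambda\qquad(\kappa\ge2). \tag{21}$$

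If $\kappa<4000Bm^2/\sigma$, then $\kappa\sqrt{1-\beta}\le C\sqrt\kappa$, and (21) suffices. Otherwise, apply Theorem 3.3. Using $\ln(1/\rho)\le2(1-\rho)$ and $1-\rho\le1/20$, we obtain

$$N(\varepsilon)\ge m\Big(\frac{\Lambda}{4(1-\rho)}-1\Big)\ge\frac{m\Lambda}{8(1-\rho)}=\frac{\kappa\Lambda}{3200Bm}\ge c\,\kappa\sqrt{1-\beta}\,\Lambda.$$

Together with (21), this completes the proof. □

*Remark 3.1* A factor $\beta$ close to one need not make the search expensive. Under Assumption 2.1, *MLSCD* has $t_k=\omega_k/J_k\ge1/(34L)$. The accepted exponent is therefore at most $\ln(34L)/(1-\beta)$. Since the acceptable steps form an interval, doubling and bisection on the exponent find the same step with $O\big(\log(\ln(34L)/(1-\beta))\big)$ function values.

## 4 The Method Without Hybridization

The slow run in Theorem 3.3 is caused by the truncation. Without it, the bound at fixed accuracy improves.

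**Theorem 4.1** *Let $f$ be a quadratic satisfying Assumption 2.1, and put $\Lambda_1=\varepsilon^{-2(1-\beta)/\sigma}\Lambda$. Then the MFR method with Algorithm 1 satisfies*

$$N(\varepsilon)\le C\big(\sqrt\kappa\,\Lambda_1+(1-\beta)\kappa\,\Lambda_1^2\big).$$

*Proof* Here $\theta_k=1$, $H_k=A$ and $\delta=1-\beta$. Identities (11) and (13) give

$$J_{k+1}+\omega_kh_{k+1}=J_k+\omega_kh_k.$$

By (2),

$$h_{k+1}-h_k=\omega_k\Big(\frac{\|Ap_k\|^2}{p_k^TAp_k}-b_k\Big),$$

so $|h_{k+1}-h_k|\le2L$. The quantity $J_k+\omega h_k$ thus changes by $(\omega-\omega_k)(h_{k+1}-h_k)\le4\delta L$ in each step. Its initial value is $(1-\omega)J_0<0$.

Since $\omega|h_k|\le2\sqrt{LJ_k}\le J_k/2+2L$, it follows that $J_k\le4L+8\delta Lk$. By (12), $J_k'\le16L(1+\delta k)$. If $E_N>\varepsilon E_0$, Lemma 2.3 applies with $M_1=27L(1+\delta N)$ and $M_2=0$. It gives

$$N\le C\Lambda_1\sqrt{\kappa(1+\delta N)}.$$

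Solving this inequality for $N$ proves the theorem. □

## 5 The Mixed DHSDL-DLSDL Method and the Modified Dai–Yuan Method

### 5.1 A Lower Bound for the MMDL Method

If $\omega_k\ge1$, then $g_{k+1}^Ts_k\ge0$, and so $\beta^{DHSDL}_{k+1}\le\beta^{DY}_{k+1}$. In this case the parameters of *MMDL*, *NH*2 and *MDY* all lie in $[0,\beta^{DY}_{k+1}]$. Equivalently,

$$0\le\theta_k\le1/\omega_k. \tag{22}$$

When $\omega_k$ is near 2, these methods discard about half of $p_k$, or more, at every step.

**Theorem 5.1** *Let $\beta(1-\sigma)\ge0.99$ and $\kappa\ge1000$. Let $f(x)=\frac12x^TAx$ with $A=\operatorname{diag}(2,2\kappa)$, and let $g_0=(1,\sqrt{99})$. Then every method (1) with Algorithm 1 that satisfies (22) has*

$$E_k\ge0.9\,(1-12/\kappa)^{2k}E_0\qquad\text{for all }k.$$

*This applies to MMDL, NH2 and MDY.*

*Proof* By Lemma 2.1, $1.98<\omega_k<2$. Denote components by superscripts, and put

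$$w=\frac{(g_k^{(1)})^2}{\|g_k\|^2},\qquad v=-\frac{d_k^{(1)}}{g_k^{(1)}},\qquad \xi=wv=-g_k^{(1)}p_k^{(1)}.$$

We prove by induction that $0<w\le0.012$ and $1\le v\le5$. Initially $w=0.01$ and $v=1$.

Assume these bounds at step $k$, so that $\xi\le0.06$. Since $g_k^{(2)}p_k^{(2)}=\xi-1$, we have $J_k\ge2\kappa(1-\xi)^2$. With $t_k\le2/J_k$, this gives

$$g_{k+1}^{(1)}=(1-\gamma)g_k^{(1)},\qquad 0<\gamma=2t_kv\le12/\kappa\le0.012. \tag{23}$$

Write $g_{k+1}^{(2)}=-qg_k^{(2)}$. Then

$$\omega_k=p_k^Ty_k=\gamma\xi+(1+q)(1-\xi).$$

Hence $0.98\le q\le2/0.94-1$, and $q^2\le1.28$.

The next value of $w$ is at most $w/\min\{1,q^2\}$. If $w\le0.011$, this is below $0.012$. If $w>0.011$, then $(2-\gamma)\xi>0.02>2-\omega_k$. This forces $q>1$, so $w$ does not increase.

By (2), the next value of $v$ is

$$\nu_k+\theta_k\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\cdot\frac{v}{1-\gamma}.$$

By (22), it is at least 1 and at most $1.5+(1.28\cdot5)/(1.98\cdot0.988)<5$. The induction is complete.

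Finally, $E_k\ge(g_k^{(1)})^2/2$ and $E_0=(1+99/\kappa)/2$. The result follows from (23). □

**Corollary 5.1** *Fix $0<\sigma<0.01$ and $0<\varepsilon\le1/e$, and let $\beta=1-\kappa^{-1/2}$. As $\kappa\to\infty$, the count $\mathcal N(\kappa,\varepsilon)$ is $\Theta(\kappa^{1/2})$ for MFR, $\Theta(\kappa^{3/4})$ for MLSCD, and $\Omega(\kappa)$ for MMDL.*

*Proof* Combine (21) with Theorems 3.1, 4.1 and 5.1. □

### 5.2 Nonconvergence of the MDY Method

The *MFR* method is globally convergent with Wolfe steps [6]. The corresponding statement for *MDY* is false.

**Theorem 5.2** *Let $0<c_1\le1/2$ and $c_1<c_2<1$. There are a strictly convex quadratic in two variables and a run of the MDY method whose steps satisfy*

$$f(x_{k+1})\le f(x_k)+c_1t_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le c_2|g_k^Td_k|,$$

*and for which $\inf_k\|g_k\|>0$.*

*Proof* Fix $r\in(1/2,1)$ with $1-r\le c_2$, and let every step be $r$ times the exact one. Both conditions then hold on any strictly convex quadratic. For $A=\operatorname{diag}(\lambda,1)$, the iteration is

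$$g_{k+1}=g_k+\frac{rAp_k}{p_k^TAp_k},\qquad p_{k+1}=\frac{p_k}{r}-\Big(2-\frac1r\Big)\frac{g_{k+1}}{\|g_{k+1}\|^2}.$$

Choose $g_0=(1,z)$ with $r<1/(1+z^2)<1$, and put $\xi_k=-g_k^{(1)}p_k^{(1)}$.

First consider these recurrences with $\lambda=0$. Then $g_k^{(1)}=1$ and $\xi_{k+1}\ge\xi_k/r$. Since $r<\xi_0<1$, no $\xi_k$ equals one. The identity $g_k^Tp_k=-1$ then shows that $p_k^{(2)}\ne0$. So all steps are defined, and $\xi_k\to\infty$.

Choose $j$ with $\xi_j^2>2/(1-r^2)$. By continuity, the same inequality holds for some $\lambda>0$, which we now fix. For this quadratic, $\lambda u_jE_j\ge\xi_j^2$.

By (3), $u_{k+1}\ge u_k/r^2$. Also

$$E_k-E_{k+1}=\frac{r(2-r)}{p_k^TAp_k}\le\frac1{\lambda u_k}.$$

For every $k\ge j$, we conclude that

$$E_j-E_k\le\frac1{\lambda u_j(1-r^2)}\le\frac{E_j}{\xi_j^2(1-r^2)}<\frac{E_j}2.$$

Thus the run never terminates, and $\|g_k\|^2\ge\lambda E_k>\lambda E_j/2$ for all $k$. □

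## 6 Conclusions

On quadratics with eigenvalues at least 2, and for $\beta\in[3/4,1)$, the *MLSCD* method with backtracking has worst-case complexity $\Theta(\sqrt\kappa+\kappa\sqrt{1-\beta})$ at fixed accuracy and fixed $\sigma$. Accurate steps are therefore unnecessary for the order $\sqrt\kappa$, provided that the relative error of the step is nearly constant. The choice of hybrid also changes the exponent of $\kappa$, as Corollary 5.1 shows.

The results have the following limits. The dependence on $\varepsilon$ is sharp when $\beta$ is fixed or when $(1-\beta)\ln(1/\varepsilon)\le\sigma$. In other regimes, a factor of at most $\sqrt{\ln(1/\varepsilon)}$ separates the bounds. We have not shown that the dependence on $\eta$ in Theorem 3.2, or on $\beta$ in Theorem 4.1, is sharp, and the constants are not optimized.

For the value $\beta=0.8$ used in [5], the worst case of *MLSCD* is $\Theta(\kappa\ln(1/\varepsilon))$, and Theorem 5.1 does not apply. We therefore prove the ranking of *MLSCD* and *MMDL* observed there only for finer backtracking. No numerical experiments are reported here.
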